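# Biclustering of Gaussian Noise: The Null Law of Node Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

The node-deletion algorithm of Cheng and Church is analyzed on $n\times m$ matrices made of row effects, column effects, and independent Gaussian noise of variance $\sigma^2$, with $n/m$ bounded above and below. When the remaining submatrix is large, but much smaller than the data, it is nearly square with high probability. Its mean squared residue at side $k$ is $\sigma^2(1-(4\sqrt2+o(1))/\sqrt k)$, and its row and column scores follow an explicit law. Hence, for the threshold $\delta=(1-\eta)\sigma^2$ with $\eta$ small and $\eta^2n$ large, deletion returns a bicluster of side $(32+o(1))/\eta^2$. For every fixed $0<\delta<\sigma^2$ the size of its output is bounded in probability, although square $\delta$-biclusters with side of order $\log n$ are present. The results concern the deletion phase, before node addition.

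**Keywords:** biclustering, mean squared residue, greedy algorithm, free boundary problem

## Introduction

A biclustering program returns a set of genes and a set of conditions whether or not any genes are co-regulated. To interpret its output, or to choose its parameters, one must know what it returns on noise.

Cheng and Church (2000) scored a submatrix by its mean squared residue, and searched by deleting the worst row or column until the score fell to a threshold $\delta$. They assessed $\delta$ against the scores of randomly chosen submatrices, and they expected the search to find the best biclusters in most cases. This leaves two questions. How much coherence does the search itself produce? How close does it come to the optimum?

Earlier theory treats other objects. Di Iorio, Chiaromonte, and Cremona (2019) showed how the expected score of a given submatrix depends on its size. Sun and Nobel (2013) bounded the side of the largest square low-score submatrix of a Gaussian matrix by $O(\log n)$. For the linear criterion of a large average, Bhamidi, Dey, and Nobel (2017) described local optima, and Gamarnik and Li (2018) analyzed alternating and incremental searches. Lee, Sun, and Taylor (2015) obtained $p$-values by conditioning on the selection made by a search. Feige and Ron (2010) proved that a method based on deleting vertices of least degree finds planted cliques of size $C\sqrt n$. We know of no earlier determination of what node deletion does on noise.

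The difficulty is that residues are recentered after every deletion, so each decision depends on the whole remaining matrix. The algorithm also chooses between rows and columns adaptively. Finally, it has to be followed down to sizes far below $\log n$, where a union bound over submatrices gives no information.

In this article we show that row scores evolve like Brownian particles from which the highest is repeatedly removed. Their clock is the reciprocal of the number of columns. Column scores do the same with the roles exchanged. The rule of deleting the larger score synchronizes the two clocks, and both populations approach one self-similar profile in which the size of the data no longer appears.

The estimates come from Gaussian integration by parts, in the form of flows that leave the decisions of the algorithm unchanged. The limiting dynamics is handled with two known tools. One is the alternation of diffusion and cutting used by De Masi, Ferrari, Presutti, and Soprano-Loto (2017). The other is the single-crossing comparison of Kolmogorov, Petrovskii, and Piskunov (1937) and Bramson (1983). The profile is of the kind that arises for Brownian motion with a square-root boundary (Breiman, 1967).

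## Methods

**Definition 1.** Let $A$ be an $n\times m$ matrix. Its rows and columns are called *nodes*. For a set $I$ of $k$ rows, let $P$ be the orthogonal projection onto vectors supported on $I$ with sum zero. Define $Q$ likewise for a set $J$ of $l$ columns. The *residue matrix* is $R=PAQ$. Writing $E(v)$ for the squared norm of the row or column $R_v$, the *scores* are

$$d(i)=\frac{E(i)}{l},\qquad d(j)=\frac{E(j)}{k},\qquad H=\frac1{kl}\sum_{i,j}R_{ij}^2. \tag{1}$$

The pair $(I,J)$ is a *$\delta$-bicluster* if $H\le\delta$. □

**Algorithm 1 (Single Node Deletion; Cheng and Church, 2000).**

**Input:** $A$ and $\delta$.

**Output:** A $\delta$-bicluster.

**Initialization:** All nodes are present.

**Iteration:** Stop if $H\le\delta$. Otherwise delete the node with the largest $d$, and recompute the scores.

The threshold determines only when to stop, so we study the *run* obtained by ignoring it. Stage $t$ is the state after $t$ deletions, and $v_t$ is the next node deleted. Put $N_t=k_t+l_t=n+m-t$.

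**Definition 2.** A *null matrix* has entries $\alpha_i+\alpha'_j+\sigma z_{ij}$, where $\sigma>0$ and the $z_{ij}$ are independent standard normal variables. □

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define the distribution function

$$F(x)=-\frac{x\varphi(x)}{\varphi(1)}\quad(x\le-1),\qquad F(x)=1\quad(x\ge-1). \tag{2}$$

Its density is $(x^2-1)\varphi(x)/\varphi(1)$ on $(-\infty,-1]$, and its mean is $-2$.

**Theorem 1.** For every $\kappa\ge1$ and $\xi>0$ there is a $K$ such that, for every null matrix with $1/\kappa\le n/m\le\kappa$, the following hold with probability at least $1-\xi$.

(a) At every stage with $N_t\ge K$,

$$|k_t^{-1/2}-l_t^{-1/2}|\le\min(n,m)^{-1/2}+\xi N_t^{-1/2}. \tag{3}$$

(b) At every stage with $K\le N_t\le N_0/K$,

$$\left|\frac{k_t}{l_t}-1\right|\le\xi,\qquad\left|\sqrt{k_t}\left(1-\frac{H_t}{\sigma^2}\right)-4\sqrt2\right|\le\xi. \tag{4}$$

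At these stages the empirical distribution function of $\sqrt{k_t/2}\,(d_t(v)/\sigma^2-1)$, over the rows or over the columns, is uniformly within $\xi$ of $F(\cdot+2)$.

**Theorem 2.** Fix $\kappa$ and $\xi$ as above, and let $\delta=(1-\eta)\sigma^2$ with $0<\eta<1$. For a null matrix with $1/\kappa\le n/m\le\kappa$, each of the following holds with probability at least $1-\xi$.

(a) The output of Algorithm 1 has at most $C(\kappa,\xi,\eta)$ nodes.

(b) If $1/\eta$ and $\eta^2n$ are large enough in terms of $\kappa$ and $\xi$, both sides of the output are within a factor $1\pm\xi$ of $32/\eta^2$.

(c) If $\eta\le\eta_0<1$ and $\eta^2n$ is large enough in terms of $\kappa,\xi,\eta_0$, the matrix contains a square $\delta$-bicluster of side at least $c(\eta_0)\,\eta^{-2}\log(\eta^2m)$.

The proofs are completed under Results. Row and column effects do not change residues, so from now on $A$ has the standard Gaussian law $\gamma$. Constants may depend on $\kappa$, and $\tilde O$ also hides powers of $\log N$. Statements about rows hold for columns by symmetry. We fix $\varepsilon=10^{-4}$.

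Gaussian tail bounds give $E_0(i)=\sum_j a_{ij}^2+\tilde O(1)$ for all $i$ with probability tending to one, and these sums are independent $\chi^2$ variables. Thus the following *initial conditions* hold with probability tending to one as $N_0\to\infty$:

- All residues are at most $\log N_0$ in absolute value, and $|d_0(v)-1|\le N_0^{-1/2}\log N_0$.
- $H_0=1+o(N_0^{-1/2})$ and $\sum_v(d_0(v)-H_0)^4=O(1/N_0)$.
- The empirical law of $\sqrt{m/2}\,(d_0(i)-H_0)$ is within $o(1)$ of $\Phi$, and likewise for columns.

## Deletion Cells

Fix a sequence $\omega=(v_0,\dots,v_{t-1})$ of distinct nodes. It determines decreasing orthogonal projections $\Pi_sX=P_sXQ_s$. We define $R^s=\Pi_sA$, $E_s$, $d_s$, and $H_s$ along $\omega$ for every $A$, whether or not the run on $A$ follows $\omega$.

The *cell* $\Omega_\omega$ is the set of $A$ with $d_s(v)\le d_s(v_s)$ for all $s<t$ and all $v$ present at stage $s$. While at least three rows and three columns remain, ties have probability zero. Hence $\sum_\omega\gamma(\Omega_\omega)\le1$, the sum being over such sequences of a given length.

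If $v_r$ is a column, its deletion lowers the sum of squared residues by $E_r(v_r)\,l_r/(l_r-1)$. Therefore

$$H_r-H_{r+1}=\frac{d_r(v_r)-H_r}{l_r-1}+\frac{d_r(v_r)}{(l_r-1)^2}. \tag{5}$$

On the cell we have $d_r(v_r)\ge H_r$, so $H$ does not increase.

**Definition 3.** The pair $(A,\omega)$ is *$C$-regular* if, for all $s\le r\le t$ and all nodes $v,i,j$ present at stage $r$,

- (R1) $\max(k_r/l_r,\,l_r/k_r)\le5C\kappa$;
- (R2) $|H_r-1|\le CN_r^{-1/2}\log N_r$;
- (R3) $|d_r(v)-1|\le CN_r^{-1/2+\varepsilon}$;
- (R4) $|R^r_{ij}|\le C\log^2N_r$;
- (R5) $|R^s_{ij}-R^r_{ij}|\le CN_r^{-1/2+\varepsilon}$. □

One deletion changes residues and scores by $\tilde O(1/N_t)$. So for large $N_t$, a run that is 1-regular through stage $t-1$ is 2-regular through stage $t$. We prove estimates for 2-regular runs and use them to restore 1-regularity.

A *window* is an interval of stages $[b,t]$ with $t-b\le h$. Here $N=N_b$, and either $h=N^{0.8}$ (a *short* window) or $h=N^{1-\varepsilon}$ (a *long* one). The case $b=t$ is allowed. By (R4) and (R5), residues on $I_b\times J_b$ are $\tilde O(1)$ at all earlier stages, however large $n$ is.

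An estimate holds *with overwhelming probability* if, for each window with $N$ large, the probability that the run is 2-regular through $t$ and the estimate fails is at most $N^{-10}$. These bounds are summable over all windows, uniformly in $n$ and $m$.

We measure distance by $\|X\|$, the largest Euclidean norm of a row or column of $X$. Suppose $X=\Pi_bX$ and $\|X\|\le\theta\le1$. Then $\Pi_rX=X$ for $r\le b$. For $r$ in the window, $\Pi_rX-X$ has entries $O(\theta N^{-1/2})$ on $I_r\times J_r$. Adding $X$ to a 2-regular matrix therefore changes each score at stage $r$ by $O(\theta N_r^{-1/2})$ and leaves the matrix $O(1)$-regular.

All vector fields $V=V(A)$ below are smooth near regular matrices and take values in the range of $\Pi_b$. We use

$$\partial_VE_s(v)=2\langle R^s_v,(\Pi_sV)_v\rangle,\qquad\mathcal DV=\operatorname{div}V-\langle V,A\rangle. \tag{6}$$

**Definition 4.** $V$ is *$\Lambda$-admissible* at $A$ if $\partial_VE_s(v_s)=0$ for all $s<t$, and the following hold for each $s<t$ and each node $v$ present at stage $s+1$:

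1. $\partial_VE_s(v)\le\Lambda$.
2. If $s\ge b$ and $v=v_r$ with $r<t$, then $\partial_VE_s(v)\le\Lambda(r-s)/h$.

Pairs $(s,v)$ with $d_s(v)<d_s(v_s)$ are exempt from these two inequalities. □

For a sufficiently large constant $C_0$, put

$$V^\Lambda=V-\frac{C_0\Lambda}{N}\Big(R^b+R^t+\frac1h\sum_{b<r\le t}R^r\Big). \tag{7}$$

**Lemma 1.** Let $\mathcal E\subset\Omega_\omega$ be a measurable set of 2-regular matrices. Suppose the integral curves of $V^\Lambda$ from $\mathcal E$ stay within distance 1 of their starting points until time $\tau$. Suppose that along them $V$ is $\Lambda$-admissible and $\mathcal DV\ge D\ge\Lambda\sqrt N\log^2N$. Then, for large $N$,

$$\gamma(\mathcal E)\le e^{-\tau D/2}\gamma(\Omega_\omega).$$

If admissibility is known only for $s<b$, this holds with the cell of $(v_0,\dots,v_{b-1})$ on the right.

**Proof.** Consider the effect of the field $-R^r$ at stage $s$. If $r\le s$, it scales all scores at the same rate. If $r>s$, it does not affect nodes absent at stage $r$, including $v_s$. For a node present at stage $r$, it changes $E_s(v)$ at the rate $-2\langle R^s_v,R^r_v\rangle\le-cN$, by (R3) and (R5).

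The term $R^b$ in (7) thus cancels the permitted increase when $s<b$. The term $R^t$ does so for nodes that survive the window. The terms with indices in $(s,r]$ do so for $v=v_r$. Hence $d_s(v)-d_s(v_s)$ has nonpositive derivative whenever it is nonnegative, and the curves stay in the cell.

By (R2),

$$\mathcal D(-R^r)=k_rl_rH_r-(k_r-1)(l_r-1)=O(N^{3/2}\log N).$$

So $\mathcal DV^\Lambda\ge D/2$. The flow is injective, and by Liouville's formula it multiplies Gaussian volume by $\exp\int\mathcal DV^\Lambda\ge e^{\tau D/2}$. □

Usually we check the hypotheses at all points within some distance $\theta\le1$ of $\mathcal E$, together with a bound $\|V\|+\Lambda/\sqrt N\le M$. Summing over cells then bounds the probability of the event in question by

$$\exp(-c\theta D/M). \tag{8}$$

Indices, signs, and test functions may be chosen separately in each cell, so union bounds over them involve $N$ but not $n$.

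## Single Nodes

Put $x_i=\sqrt N(d_b(i)-1)$ and $w=N^{-0.02}$. Let $\Psi$ be the class of smooth functions with $|\psi|\le1$, $|\psi'|\le1/w$, and $|\psi''|\le1/w^2$. Write $\psi_i=\psi(x_i)$.

All $x_i$ are $O(N^\varepsilon)$. On this range, every subclass of $\Psi$ contains a *net* of at most $\exp(N^{0.25})$ functions that approximates each member and its derivative within $N^{-0.2}$. This follows by rounding the values on a grid of spacing $cN^{-0.24}$. Throughout, $\varsigma$ denotes the sign of the quantity being bounded.

**Lemma 2.** Let $b=t$ and $R=R^t$, and put $R_{i0}=1$. With overwhelming probability:

(a) All $|R_{ij}|\le\log^2N$.

(b) For all $\psi\in\Psi$, $j\in J_t$, and $j'\in J_t\cup\{0\}$,

$$\Big|\sum_i\psi_i(R_{ij}R_{ij'}-1_{j=j'})\Big|\le N^{0.9}.$$

For $\psi=1$ the bound is $N^{0.6}$.

(c) No interval of length $w$ contains more than $N^{0.99}$ of the $x_i$.

**Proof.** (a) Take $V=-\varsigma\Pi_t(e_ie_j^T)$. Near a violation it lowers $E_s(i)$ and $E_s(j)$, and it changes every other $E_s(v)$ at rate $\tilde O(1/N)$. Also $\mathcal DV=\varsigma R_{ij}$. Apply (8) with $\theta=1$ and $M=O(1)$.

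(b) Call the sum $G$. Take $V=-\Pi_t(ue_j^T)$ with $u_i=\varsigma\psi_iR_{ij'}+2R_{ij}$. Since $\langle u,R_{\cdot j}\rangle\ge(1-o(1))k$, this field lowers every $E_s(j)$. All other rates are $\tilde O(1)$, so $\Lambda=\tilde O(1)$ and $M=\tilde O(\sqrt N)$.

The derivative of $x_i$ along $\Pi_t(e_ie_j^T)$ is $\tilde O(N^{-1/2})$. Hence

$$\mathcal DV=\varsigma G+2(E_t(j)-k)+\tilde O(N^{0.52})=\varsigma G+\tilde O(N^{0.52}).$$

Within distance $\theta=N^{-0.13}$, $G$ changes by $\tilde O(N^{0.89})$. A violation of half the stated bound therefore has probability at most $\exp(-N^{0.26})$, which permits a union bound over a net. For $\psi=1$, take $\theta=1$; then $G$ changes by only $O(\sqrt N)$.

(c) It suffices to bound by $N^{0.99}/2$ the count in each interval of a fixed grid of spacing $w$. Choose a nondecreasing $\psi\in\Psi$ with $\psi'\ge c/w$ on the interval and its two neighbors. For $V=P_t\operatorname{diag}(\psi_i)R$ we have $\Lambda=\tilde O(N)$, $M=\tilde O(\sqrt N)$, and

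$$\mathcal DV=2\sqrt N(1-1/k)\sum_i\psi'(x_i)d_t(i)+O(N^{3/2+\varepsilon}).$$

Within distance $N^{-0.03}$ of a violation this is at least $cN^{1.51}$. Apply (8). □

We next perturb the columns deleted in a window. Let $\mathcal C$ be the set of stages $r\in[b,t)$ at which a column is deleted, and let $p=|\mathcal C|$. For $r\in\mathcal C$, let $q_r$ be the unit vector along $Q_re_{v_r}$. Its entries on $J_{r+1}$ equal $-c_r$, where $c_r=(l_r(l_r-1))^{-1/2}$. The $q_r$ are orthonormal, and

$$R^r-R^{r+1}=Y^rq_r^T,\qquad Y^r=R^rq_r=(1-1/l_r)^{-1/2}R^r_{\cdot v_r}. \tag{9}$$

Let $\tilde P_r=P_r-Y^r(Y^r)^T/|Y^r|^2$. Given vectors $u^r(A)$ supported on $I_t$, define

$$\tilde u^r=\tilde P_ru^r,\qquad V_u=\sum_{r\in\mathcal C}\tilde u^rq_r^T.$$

This field turns each deleted column while preserving its score at the moment of deletion. Let $\partial_{r,i}$ denote differentiation along $(\tilde P_re_i)q_r^T$. It leaves the other $Y^{r'}$ fixed, and

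$$\partial_{r,i}Y^r_i=1+\tilde O(1/N),\qquad\partial_{r,i}x_i=\frac{2\sqrt N}{l_b}\big(Y^r_i+O(N^{-1/2+\varepsilon})\big). \tag{10}$$

**Lemma 3.** Suppose that $\|u^r\|_1=O(N^{1.2}\mu)$, and that the inner products of $u^r$ with the all-ones vector and with each column of $R^b$ are $O(N\mu)$. Then $V_u$ is $\tilde O(h\mu)$-admissible, except that for $i\in I_t$ the derivative $\partial_{V_u}E_s(i)$ contains the additional term

$$2\sum_{r\in\mathcal C,\ r\ge s}u^r_i\big(Y^r_i+O(N^{-1/2+\varepsilon})\big). \tag{11}$$

Moreover,

$$\mathcal DV_u=\sum_{r\in\mathcal C}\Big[\sum_i\partial_{r,i}u^r_i-\big(1+O(|d_r(v_r)-1|+1/N)\big)\langle u^r,Y^r\rangle\Big]. \tag{12}$$

The hypotheses always hold with some $\mu=\tilde O(\max_r\|u^r\|_1/N)$.

**Proof.** By (R5), the inner product bound extends to $R^s_{\cdot j}$ for every stage $s$ and every $j\in J_b\cap J_s$, and hence to every $Y^{r'}$. So $\tilde u^r-u^r$ has entries $\tilde O(\mu)$.

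The $r$th term of $V_u$ affects only stages $s\le r$ and nodes present at stage $r$. Its contributions to $\frac12\partial E_s(v)$ are as follows.

- For a row, it is $\tilde u^r_i(R^sq_r)_i$, which is the summand in (11) plus $\tilde O(\mu)$.
- For a column $j\ne v_r$, it is $-c_r\langle\tilde u^r,R^s_{\cdot j}\rangle=\tilde O(\mu)$.
- For $v_r$, it is $(1-1/l_r)^{1/2}\langle\tilde u^r,(R^s-R^r)_{\cdot v_r}\rangle$, because $\tilde u^r\perp Y^r$.

For $s<b$ the last expression is $O(\|\tilde u^r\|_1N^{-1/2+\varepsilon})=O(h\mu)$. For $s\ge b$, expand $R^s-R^r$ into single deletions. A row deletion adds a constant on $I_r$ to this column, and constants are orthogonal to $\tilde u^r$. A column deletion $r'$ contributes $-c_{r'}\langle\tilde u^r,Y^{r'}\rangle=\tilde O(\mu)$. The total is $\tilde O((r-s)\mu)$. Summing over $r$ proves the first assertion.

For the second, $\langle V_u,A\rangle=0$. The $Y^r$ are orthogonal coordinates of $A$, and $Y^r$ has dimension $k_r-1$. The divergence of $\tilde u^r$ in $Y^r$ is

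$$\sum_i\partial_{r,i}u^r_i-\frac{(k_r-2)\langle u^r,Y^r\rangle}{|Y^r|^2}.$$

Now use (9). □

For $i\in I_t$ define

$$L_i=\sum_{r\in\mathcal C}Nc_rY^r_i,\qquad Z_i=\sum_{r\in\mathcal C}\big((Y^r_i)^2-1\big),\qquad\zeta_i=Z_i-p(d_t(i)-1).$$

Also put $\Gamma=\sum_{b\le r<t}|d_r(v_r)-1|$ and $\Delta=N^{\varepsilon/4}(\sqrt h+\Gamma)$. Regularity gives $\Delta\le N^{0.51}$.

**Lemma 4.** With overwhelming probability, every $i\in I_t$ satisfies $|L_i|\le\Delta$, $Z_i\le\Delta$, and $-\zeta_i\le\Delta$. It also satisfies $\zeta_i\le\Delta$ if $d_s(i)\le H_s-N^{-1/2}\log N$ throughout the window.

**Proof.** Take $V=V_u-\lambda P_te_ie_i^TR^t$ with the following choices.

| quantity | $u^r$ | $\lambda$ |
|---|---|---|
| $\varsigma L_i$ | $-\varsigma Nc_re_i$ | $N^{-0.3}$ |
| $Z_i$ | $-Y^r_ie_i$ | $N^{-0.3}$ |
| $-\zeta_i$ | $Y^r_ie_i$ | $N^{-0.3}+p/l_t$ |
| $\zeta_i$ | $-Y^r_ie_i$ | $N^{-0.3}-p/l_t$ |

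Here $\mu=\tilde O(1/N)$. The $\lambda$ term changes $E_s(i)$ at rate $-2\lambda(E_t(i)+O(N^{1/2+\varepsilon}))$. It affects other surviving nodes at rate $\tilde O(h/N)$, and deleted nodes not at all. It adds $\lambda l_t(d_t(i)-1)+O(|\lambda|)$ to $\mathcal DV$.

By (12), $\mathcal DV$ therefore equals the listed quantity up to $\tilde O(\Gamma+N^{0.21})$. Within distance 1, that quantity and $\Gamma$ change by $\tilde O(\sqrt h)$. Near a violation we thus have $\mathcal DV\ge N^{\varepsilon/4}\sqrt h/2$.

It remains to check admissibility for row $i$. The part $N^{-0.3}$ of $\lambda$ contributes at most $-cN^{0.7}$ to $\partial_VE_s(i)$, which absorbs all errors of size $O(N^{0.51})$.

- In the first case, a union bound lets us assume that $[b,t]$ is a shortest violating window ending at $t$. All tail sums of $L_i$, and hence (11), are then $O(N^{0.51})$, also within distance 1.
- In the second case, the main part of (11) is nonpositive.
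- In the third case, the main terms total at most $2\zeta_i<0$.
- In the fourth case, they total $-2\zeta_i<0$ for $s\le b$. The later stages are exempt by hypothesis.

So $\Lambda=\tilde O(h/N)$ and $M=\tilde O(\sqrt h)$. Apply (8) with $\theta=1$. □

**Lemma 5.** Suppose a run is 2-regular through $t$, with $N_t$ large. Suppose it satisfies the initial conditions and the conclusions of Lemmas 2 and 4 in all windows through $t$. Then in any window $[b,t]$, for $i\in I_t$,

$$l_b(d_t(i)-d_b(i))=-\zeta_i-\rho_i,\qquad\rho_i=\tilde O(\Delta). \tag{13}$$

In a short window,

$$|Z_i|,|\zeta_i|\le z:=N^{0.4+\varepsilon},\qquad|d_t(i)-d_b(i)|\le N^{-0.59},\qquad\sum_{i\in I_t}|\rho_i|\le N^{1.21}. \tag{14}$$

Furthermore, (R3), (R4), and (R5) hold at stage $t$ with $C=1$.

**Proof.** By (9), the bounds on $L_i$ and on its column analogue give $R^b_{ij}-R^r_{ij}=O(\Delta/N)$ on $I_r\times J_r$ throughout the window. On the rows $I_t$, the matrix $R^bQ_t$ equals $R^t$ plus a common row $\beta$ with entries $O(\Delta/N)$. Since $Q_b=Q_t+\sum_{r\in\mathcal C}q_rq_r^T$,

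$$E_b(i)-E_t(i)=p+Z_i+\rho_i,\qquad\rho_i=2\langle R^t_i,\beta\rangle+\tilde O(h\Delta/N).$$

This is (13). The first two parts of (14) now follow from Lemma 4 and (R3). By Lemma 2(b) and Gershgorin's theorem, $R^t$ has operator norm $O(N^{0.8})$. So $\sum_i|\langle R^t_i,\beta\rangle|=O(N^{0.8}\Delta)$, which gives the last part.

Next, divide any interval $[s,t]$ into long windows, all of maximal length except the last. By (5) and (R2), a window $[b,b']$ has

$$\Gamma\le\tilde O(hN^{-1/2})+N(H_b-H_{b'}).$$

A dyadic range of $N$ contains $O(N^\varepsilon)$ windows, over which $H$ falls by $\tilde O(N^{-1/2})$. The terms $\tilde O(\Delta/N)$ therefore sum to $\tilde O(N_t^{-1/2+3\varepsilon/4})$. This proves (R5). With (13) and $-\zeta_i\le\Delta$, it also proves the upper bound in (R3).

Suppose the lower bound fails for row $i$. Take the least $s$ such that $d_r(i)<1-\frac12N_r^{-1/2+\varepsilon}$ throughout $[s,t]$. Then $s>0$, and $d_s(i)$ is within $\tilde O(1/N_s)$ of that threshold. The last assertion of Lemma 4 applies throughout $[s,t]$. Hence $d_t(i)\ge d_s(i)-o(N_t^{-1/2+\varepsilon})$, a contradiction. Finally, (R4) is Lemma 2(a). □

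## Multiple Nodes

In this section windows are short, and sums over $i$ range over $I_t$.

**Lemma 6.** With overwhelming probability, the following hold for every $\psi\in\Psi$.

(a) $\sum_i\psi_i(Z_i^2-2p)=O(hN^{0.95})$.

(b) For some $c_\psi\in[-1,1]$,

$$\sum_i(\psi_i-c_\psi)=O(N^{0.99}),\qquad\sum_i(\psi_i-c_\psi)\zeta_i=O(hN^{0.497}).$$

**Proof.** We restrict attention to starting matrices that satisfy Lemmas 2 and 4 in all subwindows. The proof of (14) used only these and regularity. Within distance $\theta\le1$, each $Z_i$ and $\zeta_i$ changes by $\tilde O(\theta\sqrt h)$, and so remains $O(z)$. Each $\psi_i$ changes by $O(\theta/w)$.

(a) Use $V_u$ with $u^r_i=-\varsigma\psi_iZ_iY^r_i$. Then $\mu=\tilde O(z)$ and (11) is $\tilde O(hz)$. So $\Lambda=\tilde O(hz)$ and $M=\tilde O(z\sqrt N)$. By (10) and (12),

$$\begin{aligned}\mathcal DV_u&=\varsigma\sum_i\psi_i\big[Z_i(Z_i+p)-pZ_i-2(p+Z_i)\big]+\tilde O(hzN^{0.52})\\&=\varsigma\sum_i\psi_i(Z_i^2-2p)+O(hN^{0.93}).\end{aligned}$$

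For $\theta=N^{-0.2}$ the sum changes by $O(hN^{0.83})$. Thus (8) bounds the probability that it exceeds $hN^{0.95}$ by $\exp(-N^{0.6})$. A net finishes the proof.

(b) Use

$$V=V_u+\varsigma\frac p{l_t}P_t\operatorname{diag}(\psi_i)R^t,\qquad u^r_i=-\varsigma\psi_iY^r_i.$$

Suppose that, for some $\mu\ge N^{-0.1}$,

$$\sum_i\psi_iR^b_{ij}R^b_{ij'}=O(N\mu)\qquad(j\in J_b,\ j'\in J_b\cup\{0\}). \tag{15}$$

By (R5), the same bound holds for residues from other stages, and Lemma 3 applies. The second part of $V$ changes $E_s(j)$ for a surviving column at rate $O(h\mu)$. It changes $E_s(i)$ for a surviving row at rate $2\varsigma p\psi_id_t(i)+\tilde O(h\mu)$.

For $s\le b$, the total rate for that row is therefore $-2\varsigma\psi_i\zeta_i+\tilde O(h\mu)=\tilde O(h\mu)$. Thus $V$ is $\tilde O(h\mu)$-admissible, except possibly for surviving rows at stages $s>b$. There the rate is $\tilde O(h|\psi_i|+h\mu)$.

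Equations (10) and (12), together with the divergence of the second part, give

$$\mathcal DV=\varsigma\sum_i\psi_i\zeta_i-\varsigma\frac{2\sqrt N}{l_b}\sum_i\psi'(x_i)\zeta_i+O(h\mu N^{1/2+\varepsilon}). \tag{16}$$

The second term is $O(zN^{0.52})$ and can be absorbed in the error. Let $x^*=\max_{i\in I_t}x_i$. We treat two kinds of weights.

*Weights away from the top.* Suppose that $|\sum_i\psi_i|\le N^{0.9}$, and that $|\psi_i|\le N^{-0.1}$ whenever $x_i\ge x^*-w$. At most $h$ rows are deleted in the window, so Lemma 2(b) gives (15) with $\mu=N^{-0.1}$. By (14), a row with $x_i<x^*-w$ stays at least $w/(2\sqrt N)$ below the highest score throughout the window, so it is exempt there.

These facts persist, up to constants, within distance $\theta=N^{-0.2}$. Over that distance $\sum_i\psi_i\zeta_i$ changes by $O(hN^{0.43})$. With $M=\tilde O(\sqrt N)$, (8) shows that this sum exceeds $hN^{0.45}$ in absolute value with probability at most $\exp(-N^{0.5})$. By a net, it is $O(hN^{0.45})$ simultaneously for all $\psi$ whose weights sum to zero and vanish for $x_i\ge x^*-w$.

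*Weights on a thin layer.* Suppose $\psi$ is supported in an interval of length $5w$. By Lemma 2(c), only $O(N^{0.99})$ rows enter its support as long as each $x_i$ moves by less than $w$. Then (15) holds with $\mu=\tilde O(N^{-0.01})$, and $\|V^\Lambda\|=\tilde O(N^{0.495})$.

Run the flow for time $\tau=N^{-0.496}$. Along it, $Y^r_i$ moves at speed $\tilde O(1)$, while $Z_i$, $E_b(i)$, and $E_t(i)$ move at speed $\tilde O(h)$. So the curve stays within distance 1, each $x_i$ moves by $o(w)$, and $\sum_i\psi_i\zeta_i$ changes by $\tilde O(hN^{0.494})$.

If that sum initially exceeds $hN^{0.497}$ in absolute value, the last assertion of Lemma 1 gives a factor $\exp(-hN^{0.001}/4)$. Each sequence of length $b$ has at most $N^h$ extensions to length $t$. The factor pays for these extensions, for a grid of supporting intervals, and for a net on each interval. So the sum is $O(hN^{0.497})$ for all $\psi$ supported in an interval of length $4w$.

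To combine the cases, take a smooth cutoff $0\le\chi\le1$ that equals 1 within $w$ of $x^*$ and vanishes beyond distance $2w$. Choose $c_\psi$ so that $\sum_i(\psi_i-c_\psi)(1-\chi(x_i))=0$. Up to constant factors, $(\psi-c_\psi)(1-\chi)$ is of the first kind and $(\psi-c_\psi)\chi$ is of the second. The bound on $\sum_i(\psi_i-c_\psi)$ follows from Lemma 2(c). □

Call a run *good* through a stage if it is 2-regular, satisfies the initial conditions, and satisfies the conclusions of Lemmas 2, 4, and 6 in all windows up to that stage. Lemmas 7, 8, 10, and 11 are deterministic statements about good runs.

Let $\sqrt2\,\bar y_t$ be the total change in $H$ caused by row deletions before stage $t$. Define $\bar y'_t$ likewise for columns. Both are nonincreasing, and

$$H_t=H_0+\sqrt2(\bar y_t+\bar y'_t). \tag{17}$$

Define the *positions* and *clocks*

$$y_t(i)=\bar y_t+\frac{d_t(i)-H_t}{\sqrt2},\quad y_t(j)=\bar y'_t+\frac{d_t(j)-H_t}{\sqrt2},\quad T_t=\frac1{l_t},\quad S_t=\frac1{k_t}.$$

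Rows have mean position $\bar y_t$ and clock $T_t$. Columns have mean position $\bar y'_t$ and clock $S_t$. The algorithm deletes the node farthest above its own mean.

**Lemma 7.** Let $f(y)=g(\sqrt Ny)$, where $g$ is smooth and its first four derivatives are bounded by 1. In a short window,

$$\sum_{i\in I_t}\Big[f(y_t(i))-f(y_b(i))-\tfrac12(T_t-T_b)f''(y_b(i))\Big]=O(hN^{-0.003}). \tag{18}$$

Moreover,

$$\sum_{i\in I_t}y_t(i)^4=O(1/N_t), \tag{19}$$

and (R2) holds with $C=1$ for large $N_t$.

**Proof.** Put $D_i=y_t(i)-y_b(i)$. By (13) and (5),

$$D_i=-\frac{\zeta_i+\rho_i}{\sqrt2\,l_b}-(\bar y'_t-\bar y'_b),\qquad\bar y'_t-\bar y'_b=O(hN^{-3/2+\varepsilon}).$$

Applying (5) to each deleted row, and (14) up to the stage of its deletion, gives

$$\sum_{i\in I_t}D_i=k_t(\bar y_t-\bar y_b)+\sum_{i\in I_b\setminus I_t}(y_b(i)-\bar y_b)=O(hN^{-0.59}).$$

Writing $\psi_i=(\psi_i-c_\psi)+c_\psi$, we obtain from Lemma 6(b) and (14) that

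$$\sum_i\psi_iD_i=O(hN^{-0.503}).$$

Also $D_i=O(N^{-0.59})$ and $\sum_i|D_i+Z_i/(\sqrt2\,l_b)|=O(N^{0.3+\varepsilon})$. Since $T_t-T_b=p/(l_bl_t)$, Lemma 6(a) yields

$$\sum_i\psi_i\big(D_i^2-(T_t-T_b)\big)=O(hN^{-1.05}).$$

As functions of $x_i$, both $g'(\sqrt Ny_b(i))$ and $g''(\sqrt Ny_b(i))$ belong to $\Psi$. Taylor's formula, whose remainders total $O(N^{0.73})$, proves (18).

Let $\Theta_t$ be the sum in (19). Apply (18) to $g(x)=x^4$, cut off outside the range $O(N^\varepsilon)$ of the rescaled positions. Its derivatives are $O(N^{3\varepsilon})$. By the Cauchy–Schwarz inequality,

$$\Theta_t\le\Theta_b+ChN^{-2}\big(\sqrt{N\Theta_b}+1\big).$$

For a large constant $C_1$, the bound $\Theta\le C_1/N$ therefore passes across every window of maximal length. One further window gives (19) at any stage. Hence $\bar y_t$ and $\bar y'_t$ are $O(N_t^{-1/2})$, and (17) gives (R2). □

## Diffusion and Cutting

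From now on $N=N_t$. All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform over good runs.

Let $U_t(y)$ count the rows with position at most $y$, and let $U'_t(y)$ count the columns. The *mass* of such a function is its limit at $+\infty$. Let $G_\tau$ denote convolution with the normal law of variance $\tau$. Write $U\preceq W$ if

$$U(y)\le W(y+o(N^{-1/2}))+o(N)\quad\text{uniformly in }y.$$

Closeness of counting functions refers to the corresponding Lévy distance, with positions in units of $N^{-1/2}$ and mass in units of $N$.

**Lemma 8.** Let $s\le t$, $N_s=O(N)$, and $\tau=T_t-T_s$. Then

$$G_\tau\min(U_s,k_t)\preceq U_t\preceq G_\tau U_s. \tag{20}$$

For fixed $\nu>0$, the number of rows deleted during $[s,t)$ from positions at least $y_0$ is at most

$$2\big(k_s-G_{\tau+\nu/N}U_s(y_0)\big)+o(N). \tag{21}$$

**Proof.** The function

$$f_r(y)=\Phi\Big(\frac{y_0-y}{\sqrt{T_t-T_r+\nu/N}}\Big)$$

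solves the backward heat equation in the clock $T_r$. Write $f_{r,i}=f_r(y_r(i))$, and divide $[s,t]$ into $O(N/h)$ short windows. By (18), the sum of $f_{r,i}$ over the survivors of a window changes by $o(h)$. Deletions remove nonnegative terms, so

$$G_{\nu/N}U_t\le G_{\tau+\nu/N}U_s+o(N).$$

Letting $\nu\to0$ gives the upper bound in (20). Applying the same argument to $1-f$ gives (21), because each row counted there removes at least $1/2-o(1)$.

For the lower bound, take a smooth convex $g$ with $g=0$ on $(-\infty,0]$ and $g'=1$ on $[\nu,\infty)$. Put

$$\Xi_r=\min_{-\nu\le\lambda\le1}\Big[(k_t-1)\lambda+\sum_{i\in I_r}g(f_{r,i}-\lambda)\Big].$$

Up to $O(\nu N)$, this is the sum of the $k_t-1$ largest $f_{r,i}$.

Consider a window $[b,r]$, and let $\lambda$ minimize at stage $r$. The minimizer is interior, so $\sum_ig'(f_{r,i}-\lambda)=k_t-1<k_r$. Some survivor therefore has $f_{r,i}<\lambda+\nu$. Every row deleted in the window was at least as high as that survivor when deleted. By (14), it has $g(f_{b,i}-\lambda)\le\nu+o(1)$.

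By convexity and (18), the sum of $g(f-\lambda)$ over the survivors decreases by at most $o(h)$. Thus $\Xi_r\ge\Xi_b-\nu(k_b-k_r)-o(h)$. Summing over windows gives

$$G_{\nu/N}U_t\ge G_{\tau+\nu/N}\min(U_s,k_t)-O(\nu N)-o(N).$$

Let $\nu\to0$. □

A *scheme* $\mathcal S$, with time increments $\tau_j\ge0$ and masses $M_0\ge M_1\ge\cdots$, is the composition of finitely many maps $W\mapsto\min(G_{\tau_j}W,M_j)$. It is monotone, commutes with translations, and does not increase uniform distance. So it does not increase Lévy distance.

Say that $U$ is *wider* than $W$ if, for every translate $\tilde W$ of $W$, the difference $U-\tilde W$ is nonnegative to the left of some point of $[-\infty,\infty]$ and nonpositive to its right. Every counting function is wider than a single step of at least its own mass.

The *gap* of a distribution is the upper end of its support minus its mean. The function $F_\tau(y)=\tau^{-1}F(y/\sqrt\tau)$ has mass $1/\tau$ and gap $\sqrt\tau$.

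**Lemma 9.** (a) Suppose $W_j$ has mass $M_j$, that $M_{j-1}\le(1+\nu)M_j$, and that

$$G_{\tau_j}\min(W_{j-1},M_j)\le W_j\le G_{\tau_j}W_{j-1}. \tag{22}$$

Then the last $W_j$ lies between $\mathcal SW_0/(1+\nu)$ and $\mathcal SW_0$. For a bounded number of steps, the same holds with $\preceq$.

(b) The functions $F_\tau$ satisfy (22) along any increasing sequence of times.

(c) If $U$ is wider than $W$ and $M\le M'$, then $\min(G_\tau U,M)$ is wider than $\min(G_\tau W,M')$.

(d) Of two probability distributions with finite means, the wider has at least as large a gap. This conclusion also holds for weak limits of such pairs, if the limits have finite means.

**Proof.** (a) Let $\hat W_j$ be the iterates of the scheme. Monotonicity gives $W_j\le\hat W_j$. By induction, $\hat W_{j-1}/(1+\nu)\le\min(W_{j-1},M_j)$. Hence $W_j\ge\hat W_j/(1+\nu)$.

(b) For $y<-\sqrt\tau$, $F_\tau$ is a constant times the spatial derivative of the heat kernel. For $y>-\sqrt\tau$ it equals $1/\tau$, which decreases in $\tau$. Its spatial derivative is continuous because $F'(-1)=0$. So it is a subsolution of the heat equation.

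For $\tau<\tau'$, the function $\min(F_\tau,1/\tau')$ is locally either constant or the minimum of two solutions. So it is a supersolution. The comparison principle gives (22).

(c) Gaussian convolution preserves a single sign change and its direction, by total positivity (Karlin, 1968). After cutting, the difference is nonpositive to the right of the old crossing and wherever the second function exceeds $M$. These points form a half-line, and the difference is nonnegative elsewhere.

(d) If $U$ is wider than $W$, the difference of quantile functions $U^{-1}-W^{-1}$ is nondecreasing. Otherwise some translate would cross in the forbidden direction. This monotonicity passes to weak limits. The gap of $U$ is $\int_0^1(U^{-1}(1-)-U^{-1}(x))\,dx$, so the assertion follows. □

By Lemma 8 and parts (a) and (b), schemes on finer and finer partitions approximate both $U_t$ and $F_\tau$. We also need two facts about starting values. By (19), $U_s$ approaches a step at 0 of mass $k_s$ as $N_s/N\to\infty$. By (2), $F_\tau$ approaches a step at 0 of mass $1/\tau$ as $N\tau\to0$.

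## Balancing Rows and Columns

Fix $1<a\le2$ and put $\pi_t=\sqrt{T_t}-a\sqrt{S_t}$. Call $t$ a *record* if $\pi_t\ge m^{-1/2}$ and $\pi_t\ge\pi_s$ for all $s<t$. At a record, columns are scarce. We show that the algorithm then deletes almost only rows. Put $g_t=(S_tT_t)^{1/4}$.

**Lemma 10.** Take any sequence of records of good runs with $N\to\infty$. Suppose that $\sqrt Ng_t\to g$, and that the empirical laws of $\sqrt Ny_t(i)$ and $\sqrt Ny_t(j)$ converge. Then the row limit has gap at least $\sqrt a\,g$, and the column limit has gap at most $g/\sqrt a$.

**Proof.** For $s\le t$ we have $T_s\le(a\sqrt{S_s}+\pi_t)^2$. The right side is concave in $S_s$, so its tangent at $S_t$ gives

$$T_s\le\lambda S_s+B,\qquad\lambda=a\sqrt{T_t/S_t},\qquad B=\pi_t\sqrt{T_t}\ge1/m, \tag{23}$$

with equality at $s=t$. By (R1), $\lambda$ is bounded above and below. In the comparisons that follow, we first let $N\to\infty$, then refine the schemes, and then let $\nu\to0$.

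Compare the rows with $\lambda F_{T_s-B}$. Whenever $T_s>B$, its mass is at least $k_s$ by (23), with equality at $t$. Start at the first stage $s$ with $T_s-B\ge\nu/N$. Since $T_0\le B$, we have $T_s-B\le2\nu/N$. Also $N_s=O(N/\nu)$.

At this stage the comparison function is close to a step of its own mass, and $U_s$ is wider than that step. Apply the two schemes, with the same time increments and their respective masses. By Lemma 9, the row limit has gap at least

$$\lim\sqrt{N(T_t-B)}=\lim\sqrt{N\lambda S_t}=\sqrt a\,g.$$

Compare the columns with $\lambda^{-1}F_{S_s+B/\lambda}$. Its mass $1/(\lambda S_s+B)$ is at most $l_s$, with equality at $t$. There are two cases.

- If $N_0\ge N/\nu$, start at the stage with $N_s=\lfloor N/\nu\rfloor$. There $U'_s$ is close to a step of mass $l_s$.
- Otherwise, start at clock time 0. By the initial conditions, $U'_0$ is close to the result of running a scheme of constant mass $m$ over $[0,S_0]$ from a step. On this interval the comparison mass is at most $1/B\le m\le N/\nu$.

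In both cases the comparison function is initially wider than the step. By Lemma 9, the column limit has gap at most

$$\lim\sqrt{N(S_t+B/\lambda)}=\lim\sqrt{NT_t/\lambda}=g/\sqrt a.\qquad\square$$

**Lemma 11.** On a good run,

$$\sqrt{T_t}\le\sqrt{S_t}+m^{-1/2}+o(N^{-1/2}),\qquad\sqrt{S_t}\le\sqrt{T_t}+n^{-1/2}+o(N^{-1/2}).$$

In particular, (R1) holds with $C=1$ for large $N$.

**Proof.** At a record $t$, put $e=(1-a^{-1/2})g_t/3$, which has order $N^{-1/2}$. By (19), the rescaled empirical laws are tight, and their means converge whenever the laws do. Lemma 10 and compactness give a constant $c>0$, depending on $a$, such that at every record with $N$ large:

- at least $cN$ rows lie above $\bar y_t+g_t+2e$;
- only $o(N)$ columns lie above $\bar y'_t+g_t-2e$.

Consider the next $\nu N$ stages $r$, as far as the run is assumed good, with $\nu$ small. By the upper bound in (20), at each of them some row lies above $\bar y_t+g_t\ge\bar y_r+g_t$. By (20) and (19) for columns, $|\bar y'_r-\bar y'_t|\le e$.

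A deleted column must be at least as far above its mean as every row is above the row mean. Its position is therefore at least $\bar y'_t+g_t-e$. By (21), the number of such columns is at most

$$2N\Phi(-c'/\sqrt\nu)+o(N)$$

for some $c'>0$. Given $\xi>0$, we can fix $\nu$ so that this is at most $\xi\nu N$ for all large $N$.

Now let $t$ be any stage, and consider $\max(m^{-1/2},\pi_0,\dots,\pi_s)$ for $s\le t$. It starts at $m^{-1/2}$. It increases only at column deletions that lead to records, each time by $O(N_s^{-3/2})$.

Cover the records greedily by disjoint blocks $[s,s+\nu N_s]$, each starting at a record, and truncate the last block at $t$. The increase over a block, including the step into it, is $O(\xi\nu N_s\cdot N_s^{-3/2})$. These terms sum to $O(\xi N_t^{-1/2})$. Hence

$$\sqrt{T_t}\le a\sqrt{S_t}+m^{-1/2}+O(\xi N_t^{-1/2}),$$

with a constant independent of $a$ and $\xi$. Letting $a\to1$ and $\xi\to0$ proves the first inequality, and the second is symmetric.

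Finally, $m^{-1/2}\le\sqrt{\kappa S_t}$. So $k_t/l_t\le(1+\sqrt\kappa+o(1))^2<5\kappa$, and likewise for $l_t/k_t$. □

## Results

### The Law of the Scores

**Proof of Theorem 1.** Choose $K$ large. There is nothing to prove unless $N_0\ge K$. With probability at least $1-\xi$, the initial conditions hold, and the conclusions of Lemmas 2, 4, and 6 hold in every window with $N_t\ge K$ through which the run is 2-regular.

On this event, a run that is 1-regular through $t-1$ is good through $t$. Lemmas 5, 7, and 11 then make it 1-regular through $t$. By induction, the run is good as long as $N_t\ge K$. Lemma 11 proves (a).

For (b), it suffices to consider any sequence of stages of good runs with $N=N_t\to\infty$ and $N_0/N\to\infty$. Fix $\nu>0$ and let $N_s=\lfloor N/\nu\rfloor$. By Lemma 11, $k_r/l_r\to1$ uniformly for $s\le r\le t$. So the masses of $U_r$ and $F_{T_r}$ differ by $o(N)$.

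For small $\nu$, both $U_s$ and $F_{T_s}$ are close to the same step. Their schemes have the same time increments and asymptotically the same masses. Let $N\to\infty$, refine the schemes, and let $\nu\to0$. By Lemma 9(a) and (b), the distance between $U_t$ and $F_{T_t}$ tends to zero.

Thus the empirical law of $\sqrt{k_t}\,y_t(i)$ tends to $F$, uniformly because $F$ is continuous. By (19), $\sqrt{k_t}\,\bar y_t\to-2$. The same holds for columns. Equation (17) now gives

$$\sqrt{k_t}(H_t-1)\to-4\sqrt2,$$

and the definition of the positions gives

$$\sqrt{k_t/2}\,(d_t(v)-1)=\sqrt{k_t}\,y_t(v)-2+o(1).\qquad\square$$

### The Size of the Output

**Proof of Theorem 2.** The score $H_t$ is nonincreasing, and Algorithm 1 stops when it first satisfies $H_t\le1-\eta$.

(a) Choose $K'\ge K$ so large that (4) forces $H_t>1-\eta$ when $N_t=K'$. If $N_0\ge KK'$, the output has fewer than $K'$ nodes. Otherwise it has fewer than $KK'$.

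(b) We may assume $\xi<1$. Apply Theorem 1 with a tolerance much smaller than $\xi$. The two stages with $N_t$ nearest to $(1\pm\xi/2)\,64/\eta^2$ lie in its range. By (4), the score exceeds $1-\eta$ at the earlier one and is below $1-\eta$ at the later one. The algorithm stops between them, where the submatrix is nearly square.

(c) Fix any $k$ rows. Call a column *suitable* if its centered sum of squares on these rows is at most $(1-\eta)k$. If the entries had variance $1-\eta$, this would have probability at least $1/2$. That law has relative entropy $O_{\eta_0}(\eta^2k)$ with respect to the true one. So the columns are independently suitable with probability at least $ce^{-C\eta^2k}$, where $C=C(\eta_0)$.

Take $k=\lfloor\log(\eta^2m)/(2C\eta^2)\rfloor$, which is at most $n$ when $\eta^2n$ is large. The expected number of suitable columns is at least $c\eta^{-2}\sqrt{\eta^2m}$, which is much larger than $k$. Hence $k$ of them exist with high probability. They form a $\delta$-bicluster with the chosen rows, since centering the rows can only lower the sum of squares. □

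## Discussion

On Gaussian noise, node deletion gains almost nothing from a larger matrix. When $N$ nodes remain, the scores differ by about $N^{-1/2}$, and that is the scale of the improvement that selection can make. These improvements form a geometric series dominated by the final stages. The best available bicluster keeps growing with $n$, so the ratio of its side to that of the output is unbounded.

Randomly chosen submatrices give a misleading measure of significance. In the range of Theorem 2(b), the $\chi^2$ tail shows that a fixed submatrix with the side $k$ of the output passes the threshold with probability $\exp(-(8+o(1))k)$. Yet deletion routinely finds such a submatrix in noise. The appropriate reference for its output is the curve $\sigma^2(1-4\sqrt{2/k})$.

The theorems also cover the multiple node deletion of Cheng and Church for any fixed multiplier above 1 and large $n$. By the initial conditions, that procedure removes nothing and passes the full matrix to Algorithm 1.

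The proof uses independent Gaussian noise of equal variance and a bounded ratio $n/m$. It gives no useful numerical value of $K$, so it does not supply a calibration for data with few conditions. Node addition, masking, and matrices containing true biclusters are not analyzed here.
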